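\documentclass[1p, times]{elsarticle}
\usepackage{amsmath, amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\begin{document}
\begin{frontmatter}
\title{The Value of Future Information for Multiple Queues with Size-Independent Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study one server and $N$ queues with linear holding costs and independent Poisson arrivals of known rates. In each period the server empties one queue, and it may see the arrivals of the next $w$ periods. For all rates, holding costs and $0\le w\le\infty$, we determine the optimal long-run average cost up to a universal constant factor. A simple policy attains this order: some queues follow a fixed timetable and the others are served on call. We then show that the largest factor by which complete knowledge of the future can reduce the optimal cost is of order $N^{1/3}$ when the holding costs are equal, and of order $\sqrt N/\ln N$ when they are arbitrary. For equal holding costs we find the order of this factor for every $w$.
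\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{section:introduction}

A provider who schedules several queues needs to know how well a simple plan can perform, and which information is worth collecting. We study both questions in a system with three features: 1) $N$ queues receive independent Poisson arrivals of known rates; 2) a single server visits one queue in each period; 3) a visit removes everyone waiting in that queue. Each queue has its own linear holding cost, and the objective is the long-run average cost.

\citet{liuwang} studied this system with two queues, as a model of an airport shuttle and of computing services dominated by setup times. They found the best state-independent policy and compared it numerically with the best state-dependent one. That comparison measures the value of seeing the present. A shuttle operator who takes reservations also sees part of the future, and can delay a trip when another passenger is about to arrive at the same hotel. With many queues, the same model describes a broadcast server, where one transmission of a page satisfies all pending requests for it. The dynamic program then has a state space exponential in $N$, even without reservations.

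In Section \ref{section:model} we formulate the problem for a server that sees $w$ periods ahead, and denote the optimal cost by $V_w$. Thus $V_0$ is the optimal state-dependent cost and $V_\infty$ is the clairvoyant optimum. In Section \ref{section:policy} we give an explicit formula for $V_w$ that is correct up to a universal constant factor for all $N$, rates, holding costs and $w$. A policy with one tuning parameter attains this order. It serves some queues on a fixed timetable and the others on call, and it never counts the customers in a queue. In Section \ref{section:value} we use the formula to find the worst-case value of future information. Over all systems with at most $N$ queues,
\[
\sup\frac{V_0}{V_\infty}=\Theta\big(N^{1/3}\big)\ \text{ for equal holding costs},\qquad
\sup\frac{V_0}{V_\infty}=\Theta\Big(\frac{\sqrt N}{\ln N}\Big)\ \text{ in general}.
\]
For equal holding costs we also prove that $\sup V_w/V_\infty=\Theta(1+\min\{N^{1/3},N/w\})$. So a window of $N^{2/3}$ periods does not improve the order of the worst-case ratio, and a window of order $N$ is necessary and sufficient to make it bounded. Section \ref{section:examples} gives examples. One of them shows that the usual square-root index rule can lose a factor of order $N^{1/4}$ against $V_0$.

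The universal constants in our proofs are large, and we have not tried to reduce them. We treat the average cost only, whereas \cite{liuwang} uses a discounted cost and also lets the discount factor tend to one. We begin with the earlier work.

\section{Literature Review}

State-independent policies for many queues have been studied as broadcast cycles and as maintenance schedules. \citet{ammar} found that service frequencies should be proportional to the square roots of the arrival rates. \citet{anily} and \citet{barnoy} gave constant-factor approximations, and \citet{kenyon} gave an approximation scheme. We borrow the square-root rule and the rounding to powers of two from this literature. Its benchmark is the best fixed schedule, which can cost order $N$ times more than $V_0$.

For state-dependent control, \citet{xia} obtained structural results. \citet{su} and \citet{raissi} proposed index rules, among them the rule that divides each queue length by the square root of its arrival rate. Hybrid push--pull systems broadcast popular items on a schedule and send the others on demand, see \citet{guo}. Our policy has this hybrid form. We know of no published proof that any of these policies is within a constant factor of $V_0$ for all $N$ and all rates. The standard lower bound, due to \citet{whittle}, imposes the capacity constraint only on average. It cannot give such a proof, because it can be too small by a factor of order $\sqrt N$ (Section \ref{section:examples}).

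A third line of work compares online policies with the clairvoyant optimum. Under adversarial arrivals, the competitive ratio for average waiting time in broadcast scheduling is $\Omega(N)$ for deterministic policies (\citet{kpv}) and $\Omega(\sqrt N)$ for randomized ones (\citet{bansal}). A faster server restores a constant ratio (\citet{im}). Under Poisson arrivals, constant ratios are known for batching problems in which services have a price but take no time. \citet{mari} obtained one by serving light demand at once and heavy demand periodically. \citet{lu} improved and generalized their bound, and showed that the worst ratio for a single queue is about $1.409$. We also attach a price to each service in our analysis. However, our results show that under a capacity constraint the ratio is polynomial in $N$ even for Poisson arrivals.

Finally, \citet{spencer} and \citet{xu} showed that a lookahead window can change the heavy-traffic order of delay in admission control. \citet{christou} studied lookahead in a batch-service queue with Poisson arrivals, and showed that it closes the gap to the clairvoyant optimum exponentially fast. We use the same notion of lookahead. These papers consider a single queue, while the effects that we find come from many queues sharing a server.

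\section{Model and Analysis}
\label{section:model}

Queue $Q_i$ has arrival rate $\lambda_i>0$ and holding cost $c_i>0$. We number the queues so that $c_1\ge\dots\ge c_N$, and put $c_{N+1}=0$. Decisions are made at epochs $t=1,2,\dots$. The numbers $A_i(t)$ of customers who join $Q_i$ during $(t-1,t]$ are independent Poisson variables with means $\lambda_i$. At each epoch at most one queue is served. Let $X_i(t)$ be the number left in $Q_i$ after epoch $t$. Then $X_i(0)=0$, $X_i(t)=0$ if $Q_i$ is served at $t$, and $X_i(t)=X_i(t-1)+A_i(t)$ otherwise. The cost of a policy $\pi$ is
\[
V(\pi)=\frac B2+\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{i=1}^N c_i\,\E X_i(t),\qquad B=\sum_{i=1}^N c_i\lambda_i .
\]
As in \cite{liuwang}, the first term is the cost of waiting from arrival until the next epoch. It is part of the cost in all our results.

A policy has \emph{lookahead} $w\in\{0,1,\dots,\infty\}$ if its decision at $t$ is a function of the arrivals up to epoch $t+w$ and of an independent random seed. Let $V_w$ be the infimum of the costs of these policies. Serving the queues in turn costs $NB/2$, so $B/2\le V_\infty\le V_w\le V_0\le NB/2$. We write $F\lesssim G$ if $F\le CG$ for a numerical constant $C$ that depends on no parameter of the system, and $F\asymp G$ if also $G\lesssim F$.

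We first derive constraints that every policy obeys. Call $t$ an \emph{arrival epoch} of $Q_i$ if $A_i(t)\ge1$, which has probability
\[
p_i=1-e^{-\lambda_i}.
\]
Its \emph{gap} is the time $G$ until the next arrival epoch of $Q_i$. We say that $t$ is \emph{carried} if $Q_i$ is not served at any of the epochs $t,\dots,t+G-1$. These intervals are disjoint. Hence arrival epochs that are not carried correspond to distinct services, namely the first service of $Q_i$ in each interval.

Fix a policy of finite cost. Let $x_i$ be the time average of $\E X_i(t)$ and $f_i$ the expected number of services of $Q_i$ per period. Let $d_i(\ell)$ be the expected number per period of carried epochs of $Q_i$ with gap greater than $\ell$. We take these averages along one sequence of horizons on which all of them converge, which exists by a diagonal argument. Then
\begin{equation}\label{eq:basic}
\sum_i f_i\le1,\qquad \sum_i c_ix_i\le V(\pi)-B/2 .
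\end{equation}
At most one gap of each queue crosses the horizon, so we can ignore it when counting.

\begin{lemma}\label{lem:single}
Suppose that the policy has lookahead $w$. For every queue (we drop its index) and every integer $\ell\ge0$,
\begin{enumerate}
\item[(a)] $f\ge pe^{-\lambda\ell}-d(\ell)$;
\item[(b)] $d(\ell)\le x/(\ell+1)$;
\item[(c)] $d(w)\le px$ if $w<\infty$;
\item[(d)] $\theta f+cx+c\lambda/8\ge\sqrt{\theta c\lambda}/8$ for every $\theta>c/\lambda$.
\end{enumerate}
\end{lemma}

{\noindent\bf Proof.} Arrival epochs with gap greater than $\ell$ occur at rate $pe^{-\lambda\ell}$. Those that are not carried need distinct services, which gives (a). Each carried one keeps the queue nonempty for at least $\ell+1$ epochs, which gives (b).

For (c), let $t$ be carried with gap $G>w$, and put $s=t+G-w-1\ge t$. Then $X(s)\ge1$ and $A(s+w+1)\ge1$, and different $t$ give different $s$. For a fixed $s$ these two events are independent, since $X(s)$ is determined by the seed and the arrivals up to $s+w$. Their intersection therefore has probability at most $p\,\E X(s)$.

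Part (d) is trivial if $\theta<c\lambda$. Otherwise let $n=\lceil\sqrt{\theta/(c\lambda)}\rceil\le2\sqrt{\theta/(c\lambda)}$ and $\nu=\lambda n$, so that $\nu>1$ and $cn\nu\ge\theta$. Consider a block of $2n$ epochs with $M$ arrivals in its first half. Charge $\theta$ for each service of the queue in the block, and add its holding cost. Either there is a service, or these $M$ customers wait through the second half. The charge is therefore at least $\min\{\theta,cnM\}\ge\theta\min\{1,M/\nu\}$. Moreover
\[
\E\min\{1,M/\nu\}=1-\frac{\E|M-\nu|}{2\nu}\ge1-\frac1{2\sqrt\nu}\ge\frac12 .
\]
Summing over blocks gives $\theta f+cx\ge\theta/(4n)\ge\sqrt{\theta c\lambda}/8$. \hfill$\Box$

\section{Timetable-and-Call Policies}
\label{section:policy}

In this section we define a class of simple policies and show that it always contains one within a constant factor of $V_w$. We then show how to find that policy.

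\subsection{Structure and performance of the policy}

A \emph{plan} $P$ for lookahead $w$ divides the queues into a set $H$ of scheduled queues and a set $L$ of on-call queues. Each $i\in L$ has an integer $\ell_i$ and a probability $\alpha_i$, and must satisfy
\[
\lambda_i\le1,\qquad 0\le\ell_i\le w,\qquad \lambda_i\ell_i\le1,\qquad 0\le\alpha_i\le5/6 .
\]
At each of its arrival epochs, an on-call queue checks whether another customer will join it within $\ell_i$ periods. If none will, it issues a \emph{call} with probability $1-\alpha_i$, using an independent coin. Its call rate is
\[
r_i=(1-\alpha_i)\,p_i\,e^{-\lambda_i\ell_i}.
\]
Put $r_i=0$ for $i\in H$, and let
\[
\rho_i=r_1+\dots+r_i,\qquad R=\rho_N,\qquad S=\sum_{i\in H}\sqrt{c_i\lambda_i},
\]
with $\rho_0=0$. If $R<1$, the plan defines the following policy $\pi(P)$, which has lookahead $w$.

\begin{enumerate}
\item Let $K=\lceil2/(1-R)\rceil$ and reserve the epochs $K,2K,\dots$. For $i\in H$, let $k_i$ be the least power of two that is at least $S/\sqrt{c_i\lambda_i}$. Serve $Q_i$ at every $k_i$th reserved epoch. Since $\sum_{i\in H}1/k_i\le1$, disjoint residue classes can be chosen greedily in increasing order of $k_i$.
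\item A call is \emph{open} until its queue is served, which may happen at the epoch of the call. At each unreserved epoch, serve the lowest-numbered queue with an open call, if there is one.
\end{enumerate}

We associate with the plan the number
\begin{equation}\label{eq:phi}
\Phi(P)=B+\frac{S^2}{1-R}+\sum_{i\in L}c_i\big(\alpha_i+(\lambda_i\ell_i)^2\big)+\Psi(P),
\end{equation}
where
\begin{equation}\label{eq:psi}
\Psi(P)=\sum_{i=1}^N\frac{c_ir_i}{(1-\rho_{i-1})(1-\rho_i)}=\sum_{i=1}^N(c_i-c_{i+1})\frac{\rho_i}{1-\rho_i}.
\end{equation}
The two sums agree by summation by parts. We set $\Phi(P)=\infty$ if $R\ge1$. The second term of (\ref{eq:phi}) accounts for the timetable, and the third for waiting before a call is issued. The last accounts for congestion among calls, and has the form of the priority formula of \citet{cobham}.

A single parameter is enough to choose the plan. For $\theta\ge B$, which can be read as the price of one service, put $u_i=\theta\lambda_i/c_i$ and define $P_\theta$ by
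\begin{equation}\label{eq:ptheta}
H=\{i:u_i>1\},\qquad \ell_i=\min\{w,\lfloor\theta/c_i\rfloor\},\qquad \alpha_i=(u_i-1/2)^+ .
\end{equation}
This is a plan, because every $i\in L$ has $\lambda_i^2\le c_i\lambda_i/\theta\le1$, $\lambda_i\ell_i\le u_i\le1$ and $\alpha_i\le1/2$.

\begin{theorem}\label{thm:main}
For all $N$, all arrival rates and holding costs, and all $0\le w\le\infty$,
\[
V_w\asymp\inf_{\theta\ge B}\Phi(P_\theta).
\]
If $\Phi(P_\theta)$ is at most twice this infimum, then $V(\pi(P_\theta))\lesssim V_w$.
\end{theorem}

To select the price in the proof, we use the function
\begin{equation}\label{eq:a}
a(\theta)=\sum_{i=1}^Na_i(\theta),\qquad
a_i(\theta)=c_i\Big(\min\{u_i,\lambda_iw,1\}^2+\big(\min\{u_i,\sqrt{u_i}\}-1/2\big)^+\Big).
\end{equation}
It is continuous, nondecreasing and unbounded. The theorem is a consequence of three claims, the last two applied with $v=2V_w$.

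\begin{claim}\label{claim:upper}
Every plan $P$ for lookahead $w$ with $R<1$ satisfies $V_w\le V(\pi(P))\lesssim\Phi(P)$.
\end{claim}

\begin{claim}\label{claim:price}
Let $v>V_w$. There is a $\theta\ge B$ with $a(\theta)=200v$. For any such $\theta$, the plan $P_\theta$ satisfies $\theta(1-R)\ge2v$, and the first three terms of $\Phi(P_\theta)$ are $\lesssim v$.
\end{claim}

\begin{claim}\label{claim:congestion}
In Claim \ref{claim:price}, we also have $\Psi(P_\theta)\lesssim v$.
\end{claim}

{\noindent\bf Proof of Claim \ref{claim:upper}.} A scheduled queue has period $Kk_i\le6S/((1-R)\sqrt{c_i\lambda_i})$, and its average length is at most $\lambda_iKk_i/2$. So the scheduled queues cost at most $3S^2/(1-R)$ in total.

Attach each customer of an on-call queue $Q_i$ to the first call of $Q_i$ at or after its arrival epoch. If a customer is still waiting, then its call either has not been issued or is open. We bound the two groups separately.

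\emph{Calls not yet issued.} Let $D$ be the time from an arrival epoch of $Q_i$ to the first call at or after it. It is independent of the number of customers who arrive at that epoch. The gaps and coins of successive arrival epochs are i.i.d., and each arrival epoch gives a call with probability $q=(1-\alpha_i)e^{-\lambda_i\ell_i}\ge1/(6e)$. Hence
\[
\E D=\frac{\E[G;\text{ no call}]}{q}\le\frac{\ell_i\,\Prob(G\le\ell_i)+\alpha_i\,\E G}{q}\le6e\Big(\lambda_i\ell_i^2+\frac{\alpha_i}{p_i}\Big).
\]
Since $\lambda_i\le1$, we have $\lambda_i\le2p_i$. At any epoch, the expected number of customers in this group is therefore at most $\lambda_i\E D\lesssim(\lambda_i\ell_i)^2+\alpha_i$.

\emph{Open calls.} Let $O_i(t)$ be the number of open calls of $Q_i$ after epoch $t$. Say that an epoch is \emph{free} for $Q_i$ if it is unreserved and no lower-numbered queue has an open call when the decision is made. The free epochs are independent of the arrivals and coins of $Q_i$. A call issued at $s\le t$ is open after $t$ exactly when no epoch in $[s,t]$ is free. The probability of a call at $s$ is $r_i$, and the expected number of customers attached to a call at $s$ is at most $\sum_{j\ge0}\lambda_i\Prob(D=j)=\lambda_i$. So the expected number of customers attached to open calls of $Q_i$ is at most $(\lambda_i/r_i)\E O_i(t)\le12e\,\E O_i(t)$.

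It remains to count open calls. Fix $i$ and write $\rho=\rho_i$. Let $Y(t)$ be the number of calls issued at $t$ by $Q_1,\dots,Q_i$, and let $\chi(t)$ be the indicator that $t$ is reserved. Define $Z(0)=0$ and
\[
Z(t)=\big(Z(t-1)+Y(t)+\chi(t)-1\big)^+ .
\]
By induction, $O_1(t)+\dots+O_i(t)\le Z(t)$. The variables $Y(t)$ are dependent, but they satisfy
\begin{equation}\label{eq:negative}
\E[Y(t)Z(t-1)]\le\rho\,\E Z(t-1).
\end{equation}
To see this, fix an on-call queue $j\le i$. Let $Z'$ be the value of $Z(t-1)$ computed after erasing all calls of $Q_j$ at the epochs $t-\ell_j,\dots,t-1$. Then $Z'\le Z(t-1)$. Equality holds if $Q_j$ calls at $t$, because an arrival at $t$ rules out the erased calls. The remaining calls of $Q_j$ depend only on its arrivals and coins before $t$, so $Z'$ is independent of the event that $Q_j$ calls at $t$. Thus $Q_j$ contributes $r_j\E Z'\le r_j\E Z(t-1)$ to the left side of (\ref{eq:negative}).

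We now use a second-moment argument in the manner of \citet{kingman}. With $Y=Y(t)$ and $\chi=\chi(t)$,
\[
Z(t)(Z(t)+1)-Z(t-1)(Z(t-1)+1)=-2Z(t-1)(1-Y-\chi)+Y(Y-1)+2\chi Y .
\]
Independence across queues gives $\E[Y(Y-1)]\le\rho^2$. Let $z_t=\E Z(t)$ and let $T$ be a multiple of $K$. Since $z_t\le z_{t-1}+\rho$,
\[
\sum_{t=1}^T\chi(t)z_{t-1}\le\frac1K\sum_{t=1}^Tz_{t-1}+\frac TK\cdot\frac{\rho(K-1)}2 .
\]
Take expectations in the identity, sum over $t\le T$ and use (\ref{eq:negative}). We get
\[
2\Big(1-\rho-\frac1K\Big)\frac1T\sum_{t=1}^Tz_{t-1}\le\rho\Big(1+\rho+\frac1K\Big).
\]
As $1/K\le(1-\rho)/2$, the long-run average of $z_t$ is at most $2\rho/(1-\rho)$. Multiplying by $c_i-c_{i+1}$ and summing over $i$ shows that the long-run average of $\sum_ic_i\E O_i(t)$ is at most $2\Psi(P)$. \hfill$\Box$

\medskip
{\noindent\bf Proof of Claim \ref{claim:price}.} Fix a policy with lookahead $w$ and cost at most $v$, and let $x_i,f_i,d_i$ be its averages. For now let $\theta\ge B$ be arbitrary. We show that every queue satisfies
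\begin{equation}\label{eq:perqueue}
\theta f_i\ge\theta r_i+\frac{a_i(\theta)}{40}-3c_ix_i-\frac{c_i\lambda_i}8 ,
\end{equation}
where $r_i$ refers to $P_\theta$. We drop the index and consider two cases.

\begin{itemize}
\item Case 1: $u>1$. Then $r=0$ and $a_i(\theta)\le\frac32c\sqrt u=\frac32\sqrt{\theta c\lambda}$. So (\ref{eq:perqueue}) follows from Lemma \ref{lem:single}(d).

\item Case 2: $u\le1$. We first note that
\begin{equation}\label{eq:carried}
\theta\,d(\ell)\le cx .
\end{equation}
If $\ell=\lfloor\theta/c\rfloor$, this follows from Lemma \ref{lem:single}(b). If $\ell=w$, it follows from Lemma \ref{lem:single}(c), because $\theta p\le\theta\lambda\le c$.

Let $r^0=pe^{-\lambda\ell}$. Since $\lambda\le1$ and $\lambda\ell\le1$, we have $r^0\ge(1-e^{-1})e^{-1}\lambda\ge\lambda/5$. Put $\ell'=\lfloor\ell/2\rfloor$. Then $pe^{-\lambda\ell'}-r^0\ge r^0\lambda\ell/2$, and $\ell\,d(\ell')\le2x$ by Lemma \ref{lem:single}(b). Apply Lemma \ref{lem:single}(a) at $\ell$ with weight $\theta-c\ell\ge0$, and at $\ell'$ with weight $c\ell$. Adding the two inequalities gives
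\[
\theta f\ge\theta r^0-\theta d(\ell)+c\ell\big(pe^{-\lambda\ell'}-r^0\big)-c\ell\,d(\ell')\ge\theta r^0+\frac{c(\lambda\ell)^2}{10}-3cx .
\]
If $\alpha>0$ then $\theta\lambda>c/2$, so in all cases $\theta(r^0-r)=\theta\alpha r^0\ge c\alpha/10$. Finally, $\min\{u,\lambda w\}\le\lambda(\ell+1)$. Treating $\ell=0$ and $\ell\ge1$ separately, we find $a_i(\theta)\le4c(\alpha+(\lambda\ell)^2)+c\lambda$. These three bounds give (\ref{eq:perqueue}).
\end{itemize}

Summing (\ref{eq:perqueue}) and using (\ref{eq:basic}), we obtain
\begin{equation}\label{eq:slack}
\theta(1-R)\ge a(\theta)/40-3v\qquad\text{for every }\theta\ge B .
\end{equation}
At $\theta=B\le2v$ this gives $a(B)\le200v$. So some $\theta\ge B$ has $a(\theta)=200v$, and then (\ref{eq:slack}) gives $\theta(1-R)\ge2v$. In particular $R<1$.

The first term of $\Phi(P_\theta)$ is at most $2v$, and the third is at most $a(\theta)$. For $i\in H$ we have $a_i(\theta)\ge c_i\sqrt{u_i}/2$. Hence $S\sqrt\theta=\sum_{i\in H}c_i\sqrt{u_i}\le400v$, and the second term is $(S\sqrt\theta)^2/(\theta(1-R))\lesssim v$. \hfill$\Box$

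\medskip
{\noindent\bf Proof of Claim \ref{claim:congestion}.} Keep the policy of the previous proof. Alongside it, generate the calls of $P_\theta$ from the same arrivals, with independent coins. We show that these calls fluctuate, and that the policy carries too few of them to absorb the fluctuations. Put $n_i=x_1+\dots+x_i$. It suffices to prove
\begin{equation}\label{eq:level}
\frac{\rho_i}{1-\rho_i}\lesssim n_i+\rho_i\qquad\text{for every }i .
\end{equation}
Indeed, (\ref{eq:psi}) then gives $\Psi(P_\theta)\lesssim\sum_ic_ix_i+\sum_ic_ir_i\le v+B\lesssim v$.

Fix $i$ and write $\rho=\rho_i$. We may assume $\rho>1/2$, as (\ref{eq:level}) is trivial otherwise. Let $W$ be the number of calls issued by $Q_1,\dots,Q_i$ in a window of $m\ge1$ consecutive epochs, and put $\xi=W-\rho m$. The law of $W$ is the same for every window, and $\E\xi=0$.

\emph{The calls fluctuate.} Calls of $Q_j$ at two different epochs exclude each other if the epochs are at most $\ell_j$ apart, and are independent otherwise. So the number of calls of $Q_j$ in the window has variance at least $mr_j(1-(2\ell_j+1)r_j)$. With $y=\lambda_j(\ell_j+1/2)$ and $\lambda_j\le1$,
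\[
(2\ell_j+1)r_j\le2ye^{-y}\,\frac{\sinh(\lambda_j/2)}{\lambda_j/2}\le\frac{4\sinh(1/2)}e<\frac45 .
\]
The queues are independent, so $\E\xi^2\ge\rho m/5\ge m/10$.

For each on-call $Q_j$, cut the window into blocks of $\ell_j+1$ epochs, the last possibly shorter. A block contains at most one call of $Q_j$. The call counts in the odd-numbered blocks are mutually independent, and so are those in the even-numbered blocks. Thus $W=W'+W''$, where each of $W'$ and $W''$ is a sum of independent Bernoulli variables with total mean at most $m$. Such a sum has fourth central moment at most $3m^2+m\le4m^2$. By Minkowski's inequality, $\E\xi^4\le64m^2$. H\"older's inequality now gives
\begin{equation}\label{eq:fluct}
\E\xi^+=\frac12\E|\xi|\ge\frac{(\E\xi^2)^{3/2}}{2(\E\xi^4)^{1/2}}\ge\frac{\sqrt m}{512}.
\end{equation}

\emph{The policy cannot absorb them.} Each call of $Q_j$ is an arrival epoch with gap greater than $\ell_j$. If the policy does not carry it, then it has a service of its own. At most $m$ such services lie in the window. If the service lies after the window, then the customers of that arrival epoch are still waiting at the last epoch $t$ of the window. On every sample path, therefore,
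\[
(W-m)^+\le\#\{\text{carried calls in the window}\}+\sum_{j\le i}X_j(t).
\]
By (\ref{eq:carried}) and Claim \ref{claim:price}, calls are carried at a total rate of at most $v/\theta\le1-R\le1-\rho$. Averaging over $t$ gives $\E(W-m)^+\le m(1-\rho)+n_i$. Since $\xi^+\le(W-m)^++m(1-\rho)$, (\ref{eq:fluct}) yields
\[
n_i\ge\frac{\sqrt m}{512}-2m(1-\rho)\qquad\text{for every }m\ge1 .
\]
If $1-\rho\le1/2048$, take $m=\lfloor(2048(1-\rho))^{-2}\rfloor$. Then $n_i\ge\sqrt m/1024\gtrsim1/(1-\rho)$. Otherwise $\rho/(1-\rho)\le2048\rho$. This proves (\ref{eq:level}). \hfill$\Box$

\subsection{Finding the plan}

The claims also give a procedure for choosing $\theta$. For each $k=0,1,\dots,\lfloor\log_2N\rfloor$, find a solution $\theta\ge B$ of the monotone equation $a(\theta)=200\cdot2^kB$, if there is one. Keep the solution with the smallest $\Phi(P_\theta)$. Since $B/2\le V_w\le NB/2$, one of the numbers $2^kB$ lies in $(V_w,2V_w]$. The resulting policy therefore costs $\lesssim V_w$.

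When the holding costs are equal and there is no lookahead, as in \cite{liuwang}, the coins are not needed. The only decision is how many queues to put on the timetable.

\begin{theorem}\label{thm:cutoff}
Let all $c_i=1$ and $\lambda_1\ge\dots\ge\lambda_N$. For $0\le m\le N$, put $S_m=\sum_{i\le m}\sqrt{\lambda_i}$ and $\Lambda_m=\sum_{i>m}\lambda_i$. Then
\[
V_0\asymp\Lambda_0+\min_{m:\ \Lambda_m<1}\frac{S_m^2+\Lambda_m}{1-\Lambda_m}.
\]
For a minimizing $m$, the plan with $H=\{1,\dots,m\}$ and all $\alpha_i=\ell_i=0$ gives a policy of cost $\lesssim V_0$.
\end{theorem}

{\noindent\bf Proof.} This plan has $R\le\Lambda_m$, so by Claim \ref{claim:upper} its cost is at most a constant times the right side. It remains to show that the right side is $\lesssim V_0$. We have $\Lambda_0=B\le2V_0$. If $\Lambda_0\le1/2$, take $m=0$.

Otherwise $V_0\ge1/4$. Take $P_\theta$ with $\Phi(P_\theta)\lesssim V_0$; its scheduled set has the form $\{1,\dots,h\}$. For $i>h$ let $\beta_i=1-r_i/\lambda_i$, so that $0\le\beta_i\le\min\{3/4,\alpha_i+\lambda_i\}$. Put $k=\lceil\frac43\sum_{i>h}\beta_i\rceil$. Then $k\le N-h$ and $k\lesssim V_0$. Let $m=h+k$ and $M=\lambda_{h+1}+\dots+\lambda_m$. The numbers $\frac43\beta_i$ lie in $[0,1]$ and sum to at most $k$, so $\sum_{i>h}\lambda_i\beta_i\le3M/4$. Hence
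\[
\Lambda_m=R+\sum_{i>h}\lambda_i\beta_i-M\le R-M/4 .
\]
Also $S_m^2\le2S_h^2+2kM$ by the Cauchy--Schwarz inequality. Therefore
\[
\frac{S_m^2+\Lambda_m}{1-\Lambda_m}\le\frac{2S_h^2+R}{1-R}+8k\lesssim V_0 .
\]
\hfill$\Box$

\section{The Value of Future Information}
\label{section:value}

Theorem \ref{thm:main} reduces a comparison of optimal policies to a comparison of plans. Formula (\ref{eq:phi}) shows where foresight helps. Saving a small fraction $\delta$ of the calls of $Q_i$ by tossing coins costs about $c_i\delta$. Saving the same fraction by waiting only for imminent arrivals costs about $c_i\delta^2$. The gain is thus of order $1/\delta$, and it is limited by the congestion cost, which both plans must pay.

We first convert a plan that uses lookahead into one that does not. Given $w$, let $v=2V_w$ and take $\theta$ from Claim \ref{claim:price}, so that $\Phi(P_\theta)\lesssim v$. Unprimed quantities below refer to $P_\theta$. Put
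\[
\Lambda_L=\sum_{i\in L}\lambda_i,\qquad \mu=\sum_{i\in L}(p_i-r_i).
\]
Thus $\mu$ is the rate at which the plan saves calls. For $i\in L$ we have $r_i\ge p_i/(2e)\ge\lambda_i/10$, and so $\Lambda_L\le10$.

\begin{lemma}\label{lem:convert}
(a) For every $w$, we have $V_0\lesssim v+\sum_{i\in L}c_i\lambda_i\ell_i\lesssim v+\theta$.

(b) Let $w=\infty$. Then $\sum_{i\in L}c_iu_i^2\le200v$. Moreover, either $V_0\lesssim v$, or
\begin{equation}\label{eq:critical}
\Lambda_L>\frac12,\qquad R>\frac1{4e},\qquad\frac{1-R}2<\mu\le\frac{400v}\theta\le200(1-R).
\end{equation}
\end{lemma}

{\noindent\bf Proof.} For (a), keep $H$ and use $\ell_i'=0$ and $\alpha_i'=1-(1-\alpha_i)e^{-\lambda_i\ell_i}$. Then $\alpha_i'\le1-1/(2e)\le5/6$ and $\alpha_i'\le\alpha_i+\lambda_i\ell_i$, and the call rates are unchanged. Claim \ref{claim:upper} gives the first bound. The second follows from $c_i\ell_i\le\theta$ and $\Lambda_L\le10$.

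The first statement of (b) follows from (\ref{eq:a}). Suppose that $\mu\le(1-R)/2$. Keep $H$ and use $\ell_i'=\alpha_i'=0$. Then $\rho_i'\le2e\rho_i$ and $1-\rho_i'\ge1-\rho_i-\mu\ge(1-\rho_i)/2$ for all $i$. So $\Phi$ grows by at most a constant factor, and $V_0\lesssim v$.

Suppose instead that $\mu>(1-R)/2$. Then $\sum_{i\in L}p_i=R+\mu>1/2$, which gives the bounds on $\Lambda_L$ and $R$. Also
\[
p_i-r_i\le\lambda_i(\alpha_i+\lambda_i\ell_i)\le2\lambda_iu_i=2c_iu_i^2/\theta ,
\]
so $\mu\le400v/\theta$. The last inequality is the bound $\theta(1-R)\ge2v$ of Claim \ref{claim:price}. \hfill$\Box$

\subsection{Equal holding costs}

\begin{theorem}\label{thm:equal}
Consider all systems with at most $N$ queues and all $c_i=1$. For every $N\ge1$ and $0\le w\le\infty$,
\[
\sup\frac{V_w}{V_\infty}\asymp1+\min\Big\{N^{1/3},\frac Nw\Big\},\qquad
\sup\frac{V_0}{V_w}\asymp\min\big\{N^{1/3},\sqrt{1+w}\big\},
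\]
where $N/0=\infty$. In particular, $\sup V_0/V_\infty\asymp N^{1/3}$. Every such system also satisfies $V_0\lesssim V_\infty+V_\infty^2$.
\end{theorem}

{\noindent\bf Proof.} We start with the upper bounds. Apply Lemma \ref{lem:convert} with infinite lookahead, so that $v=2V_\infty$. If $V_0\lesssim v$, the bounds in terms of $V_\infty$ are immediate. So assume (\ref{eq:critical}). With equal costs, $\Psi=R/(1-R)\lesssim v$, and hence $1/(1-R)\lesssim v$. By (\ref{eq:critical}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:two}
\theta\le\frac{800v}{1-R}\lesssim v^2,\qquad
\frac{\theta^2}4\le(\theta\Lambda_L)^2=\Big(\sum_{i\in L}u_i\Big)^2\le200Nv .
\end{equation}
Since $V_0\lesssim v+\theta$, the first bound gives $V_0\lesssim V_\infty+V_\infty^2$. The product of the two bounds gives $\theta^3\lesssim Nv^3$, so $V_0\lesssim N^{1/3}V_\infty$. This bounds both ratios in the theorem by $O(N^{1/3})$.

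Now fix $w$. If $\theta\le w$, then all $\ell_i\le w$, so the same plan can be used with lookahead $w$ and $V_w\lesssim v$. If $\theta>w$, the second bound in (\ref{eq:two}) gives $\theta\lesssim Nv/w$, and $V_w\le V_0\lesssim(1+N/w)v$.

Next apply Lemma \ref{lem:convert}(a) with lookahead $w$. It gives $V_0\lesssim V_w+w$. We also have $V_0\lesssim V_w+V_w^2$, because $V_\infty\le V_w$. Hence $V_0\lesssim V_w+\min\{w,V_w^2\}\le(1+\sqrt w)V_w$.

For the lower bounds, take $n$ identical queues with
\[
p=\frac{1+\delta}n,\qquad n^{-1/3}\le\delta\le\frac16 .
\]
Then $n\ge216$ and $1/n\le\lambda\le2/n\le\delta$. Let $w_1\le\delta n/8$. By Lemma \ref{lem:single}(a) and (c), a policy with lookahead $w_1$ satisfies $1\ge npe^{-\lambda w_1}-p\sum_ix_i$. Therefore
\[
V_{w_1}\ge n\Big(e^{-\lambda w_1}-\frac1{1+\delta}\Big)\ge n\Big(\frac\delta2-\lambda w_1\Big)\ge\frac{\delta n}4 .
\]
Now put all queues on call with $\alpha=0$ and $\ell=\lceil2\delta/\lambda\rceil$. Then $2\delta\le\lambda\ell\le3\delta$, $\ell\le3\delta n$ and $R\le(1+\delta)e^{-2\delta}\le1-\delta/2$. For $w_2\ge3\delta n$, Claim \ref{claim:upper} gives $V_{w_2}\lesssim1+\delta^2n+1/\delta\lesssim\delta^2n$. Thus $V_{w_1}/V_{w_2}\gtrsim1/\delta$.

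For the first ratio, take $n=N$, $\delta=\max\{N^{-1/3},8w/N\}$, $w_1=w$ and $w_2=\infty$. For the second, take $n=\min\{N,\lfloor(w/3)^{3/2}\rfloor\}$, $\delta=n^{-1/3}$, $w_1=0$ and $w_2=w$. If a choice gives $n<216$ or $\delta>1/6$, then the asserted order is bounded, and it suffices that both ratios are at least one. \hfill$\Box$

\subsection{General holding costs}

With unequal costs, congestion can be shifted to the cheap queues. This weakens the limit on the value of foresight, and changes the exponent.

\begin{theorem}\label{thm:weighted}
For $N\ge2$, over all systems with at most $N$ queues and arbitrary holding costs,
\[
\sup\frac{V_0}{V_\infty}\asymp\frac{\sqrt N}{\ln N}.
\]
\end{theorem}

{\noindent\bf Proof.} For the upper bound, apply Lemma \ref{lem:convert} with $w=\infty$. Since $\sqrt N/\ln N>1$, we may assume (\ref{eq:critical}). Then
\begin{equation}\label{eq:first}
V_0\lesssim v+\theta\lesssim v(1+1/\mu),
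\end{equation}
so we may also assume $\mu<1/8$.

We build another plan without lookahead, which saves calls where this is cheapest. Keep $H$ and start with $\ell_i'=\alpha_i'=0$. Go through $L$ in increasing order of $c_i/\lambda_i$, raising each $\alpha_i'$ in turn up to $5/6$, and stop as soon as $\sum_{i\in L}\alpha_i'p_i=\mu$. This is possible because $p_i-r_i\le\frac56p_i$. Let $\eta$ be the value of $c_i/\lambda_i$ at the last queue used.

The new plan has $R'=R$, and $\rho_i'\le\min\{R,\ \rho_i+\mu,\ 2e\rho_i\}$. By (\ref{eq:critical}),
\[
1-\rho_i\le1-\rho_i'+\mu\le201(1-\rho_i').
\]
So its congestion term is $\lesssim\Psi(P_\theta)$. Its third term is $\sum_ic_i\alpha_i'\le\eta\sum_i\lambda_i\alpha_i'\le2\eta\mu$. By Claim \ref{claim:upper},
\begin{equation}\label{eq:second}
V_0\lesssim v+\eta\mu .
\end{equation}

We next bound $\eta$ by the congestion cost of $P_\theta$. Let $F$ be the set of queues used before the last one. Then $\sum_{i\in F}r_i\le\sum_{i\in F}p_i\le6\mu/5$, and $c_i\ge\eta\lambda_i\ge\eta r_i$ for $i\in L\setminus F$. Put
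\[
y_i=1-\sum_{j\le i,\ j\notin F}r_j .
\]
Then $y_0=1$ and $0<y_N\le1-R+6\mu/5\le4\mu$. The second form of (\ref{eq:psi}) shows that $\Psi$ does not increase when the call rates in $F$ are set to zero. The first form then gives
\[
v\gtrsim\Psi(P_\theta)\ge\eta\sum_{i=1}^N\frac{(y_{i-1}-y_i)^2}{y_{i-1}y_i}\ge\eta\sum_{i=1}^N\ln^2\frac{y_{i-1}}{y_i}\ge\frac\eta N\ln^2\frac1{4\mu}.
\]
The third inequality is $2\sinh(s/2)\ge s$ with $s=\ln(y_{i-1}/y_i)$, and the last follows from the Cauchy--Schwarz inequality. Together with (\ref{eq:first}) and (\ref{eq:second}), this yields
\[
\frac{V_0}v\lesssim1+\min\Big\{\frac1\mu,\ \frac{N\mu}{\ln^2(1/(4\mu))}\Big\}.
\]
If $\mu\ge\ln N/\sqrt N$, the first entry is at most $\sqrt N/\ln N$. Otherwise
\[
\ln\frac1{4\mu}\ge\max\Big\{\ln2,\ \ln\frac{\sqrt N}{4\ln N}\Big\}\gtrsim\ln N,
\]
and the second entry is $\lesssim\sqrt N/\ln N$.

For the lower bound we may assume that $N$ is large. Let $h=\ln N/N$ and $\delta=\ln N/\sqrt N$, and choose the rates and costs so that
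\[
c_i=p_i=(1+2\delta)\,h(1-h)^{i-1},\qquad i=1,\dots,N .
\]
Then $1+\delta\le(1+2\delta)(1-1/N)\le\sum_ip_i\le2$ and $\lambda_i\le2h\le\delta$. Without lookahead, Lemma \ref{lem:single}(a) and (c) give $f_i\ge p_i-p_ix_i=p_i-c_ix_i$. Summing over $i$, we get $V_0\ge\delta$.

With infinite lookahead, put all queues on call with $\alpha_i=0$ and $\ell_i=\lceil2\delta/\lambda_i\rceil$. Then $2\delta\le\lambda_i\ell_i\le3\delta$. Hence $r_i\le h(1-h)^{i-1}$ and $1-\rho_i\ge(1-h)^i$. Every term of the first sum in (\ref{eq:psi}) is therefore $\lesssim h^2$, and $\Psi\lesssim Nh^2=\delta^2$. Also $B\le4h\lesssim\delta^2$, and the third term of $\Phi$ is at most $18\delta^2$. By Claim \ref{claim:upper}, $V_\infty\lesssim\delta^2$. Thus $V_0/V_\infty\gtrsim1/\delta=\sqrt N/\ln N$. \hfill$\Box$

\section{Examples}
\label{section:examples}

We close with two examples, both with all $c_i=1$. The first has $N\ge4$ identical queues, and we call $Np$ its load. Table \ref{table:orders} lists the orders of the optimal costs at four loads.

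\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Load $Np$ & State-independent & State-dependent ($V_0$) & Clairvoyant ($V_\infty$)\\ \hline
$1/2$ & $N$ & $1$ & $1$\\
$1$ & $N$ & $N^{1/2}$ & $N^{1/3}$\\
$1+N^{-1/3}$ & $N$ & $N^{2/3}$ & $N^{1/3}$\\
$2$ & $N$ & $N$ & $N$\\ \hline
\end{tabular}
\caption{Orders of the optimal cost for $N$ identical queues}
\label{table:orders}
\end{table}

Under a state-independent policy, $\E X_i(t)$ is $\lambda$ times the time since $Q_i$ was last emptied. For $t\ge N$ these times sum to at least $N(N-1)/2$, so serving the queues in turn is optimal and costs $\lambda N^2/2\asymp N$. For the other columns, note that $P_\theta$ treats identical queues alike. By Theorem \ref{thm:main} and Claim \ref{claim:upper}, it is enough to minimize $\Phi$ over plans with this symmetry:
\[
V_w\asymp\min\Big\{N,\ \inf_{\alpha,\ell}\Big(N\alpha+N(\lambda\ell)^2+\frac1{1-R}\Big)\Big\},\qquad R=Np(1-\alpha)e^{-\lambda\ell}<1 .
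\]
At load $1/2$ this is of order one. At load $1+\delta$ with $0\le\delta\le1$, it gives $V_0\asymp N^{1/2}+\delta N$ and $V_\infty\asymp N^{1/3}+\delta^2N$.

The table shows that the two kinds of information matter at different loads. Observing the queues is most valuable when the server has spare capacity. Foresight is most valuable when the load slightly exceeds one. At load one, serving every arrival epoch at once would use one service per period on average. So the relaxation that imposes the capacity only on average has cost $O(1)$, while $V_0\asymp\sqrt N$. This is the gap that Claim \ref{claim:congestion} closes.

The second example concerns the square-root index rule, which serves a queue that maximizes $(X_i(t-1)+A_i(t))/\sqrt{\lambda_i}$. It shows that this rule does not share the guarantee of Theorem \ref{thm:cutoff}.

\begin{proposition}
For all large $N$, there is a system with $N$ queues and all $c_i=1$ in which the square-root index rule costs $\gtrsim N^{1/4}V_0$, however ties are broken.
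\end{proposition}

{\noindent\bf Proof.} Let $n=N-1$ and $\delta=n^{-1/4}$. Take one fast queue of rate $1$ and $n$ slow queues of rate $(1-\delta)/n$. Theorem \ref{thm:cutoff} with $m=1$ gives $V_0\lesssim n^{1/4}$.

Let $k=4\lfloor\sqrt n/40\rfloor$ and consider any window of $2k$ epochs. We use three events, which depend only on the arrivals in the window.
\begin{enumerate}
\item The slow queues receive at most $3k$ customers in total, and at least $s$ customers in the first $s$ epochs for every $k<s\le2k$.
\item These customers all join different queues.
\item The fast queue receives at most $3k$ customers in total, and at least $k/8$ in each quarter of the second half of the window.
\end{enumerate}
We have $\delta\sqrt k\to10^{-1/2}$, and a Brownian motion with drift $-10^{-1/2}$ stays positive on $[1,2]$ with positive probability. So by Donsker's theorem the probability of the first event is bounded away from zero. Given the first event, the second has probability at least $1-(3k)^2/(2n)\ge1/2$. The third is independent of both, and its probability tends to one.

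Suppose that all three occur. Before the $s$th decision of the window, at most $s-1$ services have taken place in it. So at every decision in the second half some slow queue is nonempty, and its index is at least $\sqrt n>3k$. The fast queue is therefore served at most once in the second half. Hence it is unserved throughout the first two quarters of that half, or throughout the last two. In either case at least $k/8$ customers wait for at least $k/4$ periods. The expected cost of every window is thus $\gtrsim k^2$, and the average cost of the rule is $\gtrsim k\asymp\sqrt n$. \hfill$\Box$

\medskip
{\noindent\bf Remark.} In this example the index rule makes the fast queue wait for the end of long busy periods of the slow queues. The reserved epochs of $\pi(P)$ prevent this, and they use at most half of the capacity that the calls leave unused. \hfill$\Box$

\begin{thebibliography}{99}

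\bibitem[Ammar and Wong(1985)]{ammar}
M.~H. Ammar, J.~W. Wong, The design of teletext broadcast cycles, Performance Evaluation 5 (1985) 235--242.

\bibitem[Anily et~al.(1998)]{anily}
S.~Anily, C.~A. Glass, R.~Hassin, The scheduling of maintenance service, Discrete Applied Mathematics 82 (1998) 27--42.

\bibitem[Bansal et~al.(2005)]{bansal}
N.~Bansal, M.~Charikar, S.~Khanna, J.~Naor, Approximating the average response time in broadcast scheduling, in: Proceedings of SODA, 2005.

\bibitem[Bar-Noy et~al.(2002)]{barnoy}
A.~Bar-Noy, R.~Bhatia, J.~Naor, B.~Schieber, Minimizing service and operation costs of periodic scheduling, Mathematics of Operations Research 27 (2002) 518--544.

\bibitem[Christou et~al.(2026)]{christou}
D.~Christou, J.~Chen, N.~Sharma, A.~Akella, S.~Chawla, S.~Shakkottai, Online batching with lookahead: adversarial limits and stochastic gains, arXiv:2610.16013, 2026.

\bibitem[Cobham(1954)]{cobham}
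A.~Cobham, Priority assignment in waiting line problems, Operations Research 2 (1954) 70--76.

\bibitem[Guo et~al.(2001)]{guo}
Y.~Guo, S.~K. Das, M.~C. Pinotti, A new hybrid broadcast scheduling algorithm for asymmetric communication systems: push and pull data based on optimal cut-off point, in: Proceedings of MSWiM, 2001.

\bibitem[Im and Moseley(2012)]{im}
S.~Im, B.~Moseley, An online scalable algorithm for average flow time in broadcast scheduling, ACM Transactions on Algorithms 8 (2012).

\bibitem[Kalyanasundaram et~al.(2001)]{kpv}
B.~Kalyanasundaram, K.~Pruhs, M.~Velauthapillai, Scheduling broadcasts in wireless networks, Journal of Scheduling 4 (2001) 339--354.

\bibitem[Kenyon et~al.(2000)]{kenyon}
C.~Kenyon, N.~Schabanel, N.~Young, Polynomial-time approximation scheme for data broadcast, in: Proceedings of STOC, 2000.

\bibitem[Kingman(1962)]{kingman}
J.~F.~C. Kingman, Some inequalities for the queue GI/G/1, Biometrika 49 (1962) 315--324.

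\bibitem[Liu and Wang(2013)]{liuwang}
Y.~Liu, Z.~Wang, A simple policy for multiple queues with size-independent service times, arXiv:1306.3513, 2013.

\bibitem[Lu et~al.(2026)]{lu}
T.~Lu, R.~Ren, S.~Liu, Stochastic aggregation with prescribed resources and additive delay, arXiv:2611.13757, 2026.

\bibitem[Mari et~al.(2024)]{mari}
M.~Mari, M.~Paw{\l}owski, R.~Ren, P.~Sankowski, Online multi-level aggregation with delays and stochastic arrivals, in: Proceedings of ISAAC, 2024.

\bibitem[Raissi-Dehkordi and Baras(2002)]{raissi}
M.~Raissi-Dehkordi, J.~S. Baras, Broadcast scheduling in information delivery systems, in: Proceedings of IEEE GLOBECOM, 2002.

\bibitem[Spencer et~al.(2014)]{spencer}
J.~Spencer, M.~Sudan, K.~Xu, Queuing with future information, Annals of Applied Probability 24 (2014) 2091--2142.

\bibitem[Su et~al.(1999)]{su}
C.-J. Su, L.~Tassiulas, V.~J. Tsotras, Broadcast scheduling for information distribution, Wireless Networks 5 (1999) 137--147.

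\bibitem[Whittle(1988)]{whittle}
P.~Whittle, Restless bandits: activity allocation in a changing world, Journal of Applied Probability 25A (1988) 287--298.

\bibitem[Xia et~al.(2002)]{xia}
C.~H. Xia, G.~Michailidis, N.~Bambos, P.~W. Glynn, Optimal control of parallel queues with batch service, Probability in the Engineering and Informational Sciences 16 (2002) 289--307.

\bibitem[Xu(2015)]{xu}
K.~Xu, Necessity of future information in admission control, Operations Research 63 (2015) 1213--1226.

\end{thebibliography}

\end{document}
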